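\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\overline{\operatorname{tr}}\,}
\newcommand{\dd}{\mathrm d}

\title{Optimal Interactive Tracking of Single-Index Models:\\ The Free Energy of SGD Governs Every Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajaraman and Han showed that stochastic gradient descent (SGD) with a simple exploration rule learns a fixed single-index model from bandit feedback at the best known rates, up to logarithmic factors. We ask whether the landscape that SGD descends constrains every learner. We answer this exactly when the index performs a Brownian motion on the sphere at the critical speed $\kappa/d$ per round. For every strictly increasing $C^2$ link, the answer is given by an explicit free energy $U$ of the correlation. The least time needed to reach correlation $m$ is $\exp(dB(m)+o(d))$, where $B(m)$ is the largest barrier of $U$ below $m$. The best long-run correlation is the global minimizer of $U$. SGD with a constant learning rate attains both, and the lower bounds hold for all adaptive learners, with unlimited memory and computation. For the cubic link, the optimal long-run correlation jumps from about $0.73$ to zero at $\kappa\approx0.393$.
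\end{abstract}

\section{Introduction}

In a single-index model with bandit feedback, also called a ridge bandit, an action $a$ earns a noisy reward with mean $f(\ip{\theta^\star,a})$. The link $f$ is known and the unit vector $\theta^\star\in\mathbb R^d$ is not. A learner goes through a burn-in phase, in which it searches for a direction correlated with $\theta^\star$, and then a learning phase \cite{RHJR}. Rajaraman and Han \cite{RH} showed that one SGD procedure handles both. It keeps a unit vector $\theta_t$, draws a uniform unit vector $Z_t\perp\theta_t$, plays $a_t$, receives $r_t$, and updates:
\begin{equation}\label{eq:sgd}
a_t=\alpha_t\theta_t+\sqrt{1-\alpha_t^2}\,Z_t,\qquad
\theta_{t+1/2}=\theta_t-\eta_t(c_t-r_t)Z_t,\qquad
\theta_{t+1}=\frac{\theta_{t+1/2}}{\|\theta_{t+1/2}\|}.
\end{equation}
Their centering is $c_t=f(\alpha_t)$, and we have absorbed a scalar factor into $\eta_t$. For increasing links that are convex or have a derivative bounded below, this procedure matches the best known guarantees up to logarithmic factors.

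SGD stores one vector, and its progress is described by one number, the correlation of that vector with $\theta^\star$. A general learner can keep the entire posterior, concentrate its measurements on a few directions, or return to a checkpoint after bad luck. How much do these abilities help?

The question is sharpest when the target moves, which is the classical reason to run SGD with a constant learning rate. Evidence then expires. SGD can have several locally stable levels of correlation, and it passes between them only through exponentially rare fluctuations. A better algorithm might escape the poor levels sooner, or hold the good ones longer. We prove that no algorithm improves on the resulting burn-in exponent or long-run correlation.

\paragraph{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms of random variables, and $\tr M=\operatorname{tr}(M)/d$. Asymptotic notation refers to $d\to\infty$ with the link and all other named parameters fixed. Constants and $o(1)$ terms never depend on the learner or on the history being conditioned on.

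\subsection{Main results}

Fix $\kappa>0$ and put $h=\kappa^2/d^2$. Let $\Theta$ be the diffusion on $\mathbb S^{d-1}$ with generator $\mathcal L=\frac1{2d}\Delta_{\mathbb S^{d-1}}$, started from the uniform law:
\[
\dd\Theta_s=-\tfrac{d-1}{2d}\Theta_s\,\dd s+d^{-1/2}(I-\Theta_s\Theta_s^\top)\,\dd W_s .
\]
The target in round $t$ is $\theta^\star_t=\Theta_{th}$. It moves by about $\kappa/d$ per round. Thus it decorrelates in order $d^2$ rounds, which is the time scale of the learning phase in \cite{RH}.

In round $t$, a \emph{learner} uses past rewards and a private random seed to choose an action $a_t$ and an estimate $\theta_t$, both in the unit ball. It observes
\[
r_t=f(\ip{\theta_t^\star,a_t})+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}\mathcal N(0,1).
\]
Its \emph{correlation} is $m_t=\ip{\theta_t^\star,\theta_t}$, and its \emph{burn-in time} is $T_m=\min\{t\ge1:m_t\ge m\}$.

\begin{assumption}\label{as:f}
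The link $f$ belongs to $C^2[-1,1]$ and is strictly increasing.
\end{assumption}

No convexity is required, and the lower bounds do not use monotonicity. Define the \emph{gain} and the \emph{free energy} by
\begin{equation}\label{eq:U}
g(x)=\frac1\kappa\max_{|\alpha|\le1}\sqrt{1-\alpha^2}\,|f'(\alpha x)|,\qquad
U(m)=-\frac12\log(1-m^2)-\int_0^m g(x)\,\dd x .
\end{equation}
The function $g$ is Lipschitz, even, and nondecreasing on $[0,1]$.

We tune SGD as follows. Independently in each round, with probability $d^{-1/4}$, it \emph{probes}: it plays $a_t=\theta_t$ and makes no update. Let $n=\lceil d^{3/2}\rceil$. For $t>n$, sum the probe rewards of the last $n$ rounds, multiply by $d^{1/4}/n$, clip to $[f(-1),f(1)]$, and apply $f^{-1}$. Call the result $\widehat m_t$, and put $\widehat m_t=0$ for $t\le n$. In rounds without a probe, use \eqref{eq:sgd} with
\begin{equation}\label{eq:tune}
\eta_t=\frac\kappa d,\qquad
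\alpha_t\in\operatorname*{arg\,max}_{|\alpha|\le1}\sqrt{1-\alpha^2}\,f'(\alpha\widehat m_t),\qquad
c_t=f(\alpha_t\widehat m_t).
\end{equation}
Below, ``SGD'' means this procedure, started at any unit vector.

\begin{theorem}[Burn-in phase]\label{thm:burn}
Under Assumption \ref{as:f}, fix $m\in(0,1)$ and $\varepsilon>0$, and let
\[
B(m)=\max_{0\le x\le y\le m}\,[U(y)-U(x)].
\]
The following hold for all large $d$.
\begin{enumerate}
\item Every learner satisfies $\P(T_m\le e^{d(B(m)-\varepsilon)})\le e^{-\varepsilon d/2}$.
\item SGD satisfies $\P(T_m>e^{d(B(m)+\varepsilon)})\le e^{-\varepsilon d/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Learning phase]\label{thm:long}
Under Assumption \ref{as:f}, fix $m\in(0,1)$ and $\varepsilon>0$, and let $I(m)=\min_{[m,1)}U-\min_{[0,1)}U$. The following hold for all large $d$.
\begin{enumerate}
\item For every learner and every horizon $T\ge1$,
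\[
\frac1T\sum_{t=1}^T\P(m_t\ge m)\le e^{-d(I(m)-\varepsilon)}.
\]
\item Suppose that $U$ has a unique minimizer $m^\star$ in $[0,1)$. There are constants $c,C>0$ such that SGD satisfies, for every $T\ge e^{Cd}$,
\[
\frac1T\sum_{t=1}^T\P(|m_t-m^\star|\ge\varepsilon)\le e^{-cd}.
\]
\end{enumerate}
\end{theorem}

Since $I(m)>0$ for $m>m^\star$, we obtain a formula for the value of the tracking problem.

\begin{corollary}[Optimal long-run correlation]
If $U$ has a unique minimizer $m^\star$, then
\[
\lim_{d\to\infty}\ \sup_{\rm learners}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E m_t=m^\star,
\]
and SGD attains this limit.
\end{corollary}

For the linear link, $U$ has one well, at $m^\star=(\sqrt{\kappa^2+4}-\kappa)/2$. For $f(x)=x^3$, the running example of \cite{RH}, the optimal exploration has $\alpha_t^2=2/3$, and
\[
U(m)=-\frac12\log(1-m^2)-\frac{2m^3}{3\sqrt3\,\kappa}.
\]
When $\kappa<4/9$, the equation $x(1-x^2)=\sqrt3\kappa/2$ has two roots $x_-<x_+$ in $(0,1)$. The first is the top of a barrier and the second is an informative well. The wells at $0$ and $x_+$ have equal depth at $\kappa_c\approx0.393$, where $x_+\approx0.73$.
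\begin{itemize}
\item For $\kappa<\kappa_c$, SGD sustains correlation $x_+$ in the long run. Yet every learner needs $e^{dU(x_-)+o(d)}$ rounds to get there, where $U(x_-)\sim\kappa^2/8$ as $\kappa\to0$. A fixed target needs only $\widetilde\Theta(d^3)$ rounds \cite{RHJR}.
\item For $\kappa>\kappa_c$, the optimal long-run correlation is zero. This includes $\kappa_c<\kappa<4/9$, where the mean dynamics of SGD still have a stable informative fixed point.
\end{itemize}

The main work is in the lower bounds. We attach to an arbitrary learner a \emph{shadow iterate}, around which its actions explore much as in \eqref{eq:sgd}. We then prove that the shadow cannot climb a barrier more often than SGD does, and that it must fall back over a barrier at least as often. The second statement is a lower bound on the probability of bad luck, valid against every form of feedback. Its proof uses a potential function of the whole spectrum of the posterior covariance.

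\subsection{Related work}

\paragraph{Ridge bandits.} The closest works are \cite{RH}, from which we take the algorithm, and \cite{RHJR}, which introduced the burn-in cost for general links. The idea of aiming exploration at the steepest accessible part of $f$ is also from \cite{RHJR}. Power links were studied in \cite{LH,Huang}. These papers treat a fixed target and ignore logarithmic factors. The lower bound in \cite{RHJR} measures information through the size of $f$ rather than its derivative, and does not match the upper bound for general links.

\paragraph{Drifting targets.} Typical tracking errors of online rules with a drifting teacher have been computed in statistical physics \cite{BS,VK}, and similar calculations exist for evolution strategies \cite{AB}. Kanade, Valiant and Vaughan \cite{KVV} give drift-tolerant evolutionary algorithms. Slivkins and Upfal \cite{SU} study finitely many arms with Brownian means. McCulloch and Nahum \cite{MN} study phase transitions in Bayesian tracking in two and three dimensions. We know of no earlier result that identifies either the exponential burn-in rate or the long-run value of this problem over all adaptive learners.

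\paragraph{Free energies.} For generalized linear models with independent data, a scalar potential determines the Bayes error \cite{Barbier}. In related problems, free-energy barriers yield lower bounds against restricted algorithms, such as Langevin dynamics \cite{BGJ} and low-degree polynomials \cite{FP}. Here the barrier applies to all algorithms.

\paragraph{Techniques.} Our analysis of SGD is a Lyapunov version of Freidlin--Wentzell theory \cite{FW}. Compressing an adaptive transcript into a few corrections is an idea from private data analysis \cite{HR}. Our tilted Gaussian filters are related to risk-sensitive control \cite{Whittle}, and bounding a probability from below by changing the channel follows the sphere-packing method of information theory.

\subsection{Organization}
Section \ref{sec:sgd} proves the guarantees for SGD. Section \ref{sec:any} states the climbing and falling lemmas, and Section \ref{sec:lower} derives the lower bounds from them. Section \ref{sec:disc} discusses the results. The lemmas are proved in the appendices.

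\section{Analysis of the SGD update}\label{sec:sgd}

Let $\mathcal F_t$ contain the history before round $t$ together with $\theta_t^\star$. Put
\[
b(x)=(1-x^2)g(x)-x,\qquad \mathcal D\psi(x)=b(x)+(1-x^2)\psi'(x).
\]
On $(-1,1)$ we have $\mathcal D\psi=(1-x^2)(\psi'-U')$. Also $b(\pm1)=\mp1$, and $U'<0$ on $(-1,0)$.

\begin{lemma}[Drift]\label{lem:drift}
Fix $\psi,\varsigma\in C^2[-1,1]$ and let $V(x)=\int_{-1}^x\varsigma\, e^{d\psi}$. For SGD,
\[
\E[V(m_{t+1})-V(m_t)\mid\mathcal F_t]
=he^{d\psi(m_t)}\big\{\varsigma(m_t)\mathcal D\psi(m_t)+O(|\widehat m_t-m_t|)+o(1)\big\}.
\]
Moreover, $\P(|\widehat m_t-m_t|>\eta)\le e^{-c_\eta d^{5/4}}$ for each fixed $\eta>0$ and all $t>n$.
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:burn}(2).}
Choose $m'>m$ with $B(m')\le B(m)+\varepsilon/8$. Let $H(x)=U(x)-\min_{[0,x]}U$ on $[0,m']$, extended by constants. Then $H$ is Lipschitz, and $H'\ge U'$ almost everywhere on $(-1,m')$. Mollify $H$ and add $\varepsilon(1+x)/16$. This gives a smooth $\psi$ with $0\le\psi\le B(m)+\varepsilon/4$, and with $\mathcal D\psi\ge c>0$ on $[-1,m]$.

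Take $\varsigma=1$ and $T=\lceil e^{d(B(m)+\varepsilon)}\rceil$. Summing Lemma \ref{lem:drift} over $n<t<T_m\wedge T$ gives
\[
\tfrac c2\,h\,\E[(T_m\wedge T)-n-1]\le 2e^{d(B(m)+\varepsilon/4)}+Te^{O(d)-\Omega(d^{5/4})}.
\]
Markov's inequality finishes the proof.\qed

\paragraph{Proof of Theorem \ref{thm:long}(2).}
Let $\widehat U(m^\star)=0$, and let $\widehat U'$ be $U'$ clipped to $[-M,M]$. For large $M$, clipping occurs only near $\pm1$, and $\widehat U>0$ away from $m^\star$. Let $3c'$ be a positive lower bound for $\widehat U$ on $|x-m^\star|\ge\varepsilon$.

For small $\eta$, let $\psi$ be a mollification of $\widehat U(x)-\eta|x-m^\star|$. Let $\varsigma$ be smooth and equal to $\operatorname{sign}(x-m^\star)$ on $|x-m^\star|\ge\eta$. On that set, $\varsigma\mathcal D\psi\le-c''<0$. We also have $\psi\le c'$ on $|x-m^\star|\le\eta$, and $\psi\ge2c'$ on $|x-m^\star|\ge\varepsilon$. Summing Lemma \ref{lem:drift} gives
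\[
\tfrac{c''}2\,e^{2c'd}\sum_{n<t\le T}\P(|m_t-m^\star|\ge\varepsilon)\le O(Te^{c'd})+e^{O(d)},
\]
which implies the claim.\qed

\section{Analysis of an arbitrary learner}\label{sec:any}

From now on, ``the past'' includes the target's path, the rewards so far, and the learner's entire seed. Given the past, the learner is a deterministic function of subsequent rewards.

\subsection{The shadow iterate}
Let $\delta=d^{-2/3}$. The shadow is a vector $w$, initially zero. Its direction is $u=w/\|w\|$, with $u=0$ if $w=0$. In round $t$, before the reward is drawn, we check whether
\begin{equation}\label{eq:check}
|\ip{\theta_t^\star-w,u}|\le\delta,\qquad
|\ip{\theta_t^\star-w,a_t}|\le\sqrt\delta,\qquad
|\ip{\theta_t^\star-w,\theta_t}|\le\sqrt\delta .
\end{equation}
If not, we \emph{update} $w$. Take the first three orthonormal vectors that Gram--Schmidt produces from $w,a_t,\theta_t$ followed by the standard basis. Project $\theta^\star_t$ onto their span, and round its three coordinates toward zero to multiples of $d^{-3}$. The result is the new $w$. It satisfies \eqref{eq:check} and has norm at most one.

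Write $w_t,u_t$ for the values after this step. By \eqref{eq:check}, $m_t\le\|w_t\|+\sqrt\delta$. Taylor's theorem gives
\begin{equation}\label{eq:lin}
\begin{gathered}
f(\ip{\theta^\star_t,a_t})=f(\ip{w_t,a_t})+\ip{\phi_t,\theta^\star_t}+O(\delta),\\
\phi_t=f'(\ip{w_t,a_t})(I-u_tu_t^\top)a_t,\qquad \|\phi_t\|\le\kappa g(\|w_t\|).
\end{gathered}
\end{equation}

The \emph{record} of a time interval lists its update rounds and the rounded coordinates. Given the past, the record determines all the norms $\|w_t\|$. Together with the rewards before round $t$, it determines $w_t$. A record is \emph{short} if it has at most $d^{3/4}$ updates.

\begin{lemma}[Short records]\label{lem:record}
Consider $O(d^2)$ consecutive rounds. There are $e^{o(d)}$ short records. Given any past, the record is short with probability at least $1-e^{-\Omega(d^{7/6})}$.
\end{lemma}

\subsection{Climbing and falling}
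For $G>0$, let $p_G>1$ solve $p_G^2-p_G=G^2$, and set
\[
m_G=G/p_G,\qquad U_G(x)=-\tfrac12\log(1-x^2)-Gx.
\]
Then $1-m_G^2=1/p_G$, and $m_G$ minimizes $U_G$. Both $p_G$ and $m_G$ increase with $G$.

We replace $g$ by a slightly larger step function. Choose $0=z_0<\dots<z_K<1$, and put $z_{K+1}=\infty$. Let $\widetilde g=G_k$ on the \emph{cell} $[z_k,z_{k+1})$, where $0<G_0<\dots<G_K$. We require that no $m_{G_k}$ is a cell boundary and that, for some $\gamma>0$,
\begin{equation}\label{eq:slack}
g\big(1\wedge(z_{k+1}+\gamma)\big)\le G_k-\gamma\qquad(0\le k\le K).
\end{equation}
Such a $\widetilde g$ can be chosen arbitrarily close to $g$ in the uniform norm. Define $\widetilde U$ from it as in \eqref{eq:U}.

The function $\widetilde U$ has finitely many local minima $x_1<\dots<x_\ell$. They are separated by local maxima $y_1<\dots<y_{\ell-1}$, which are cell boundaries. Put $y_0=0$ and $y_\ell=1$. \emph{Zone $i$} consists of the cells from $y_{i-1}$ through the cell containing $x_i$. A cell $k$ that lies in no zone has $m_{G_k}<z_k$.

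Divide time into \emph{windows} of $\lceil L/h\rceil$ rounds, where $L$ is a large constant. The \emph{level} of a window is the maximum of $\|w_t\|$ in it.

\begin{lemma}[Climbing]\label{lem:up}
Fix $\eta>0$, and let $L$ be large enough in terms of $\widetilde g$ and $\eta$. Fix $J\ge1$, a cell $k$, and $y\in(0,1)$. Given any past, consider the event that the next window has level below $z_{k+1}$, and one of the $J$ windows after it has level at least $y$. For large $d$, this event has probability at most $e^{-d(\mathcal A_k(y)-\eta)}$, where
\[
\mathcal A_k(y)=\int_0^y\Big(\frac x{1-x^2}-\max\{\widetilde g(x),G_k\}\Big)_+\dd x .
\]
\end{lemma}

If cell $k$ contains $x_i$, then $\mathcal A_k(y)$ equals $\operatorname{up}(x_i,y):=\int_{x_i}^{x_i\vee y}(\widetilde U')_+$.

\begin{lemma}[Falling]\label{lem:down}
Let $L$ be large enough in terms of $\widetilde g$ and $\gamma$. Fix $\eta,c_0>0$, $J\ge1$, and a zone $j\ge2$. There is a constant $J'$ such that the following holds for large $d$. Condition on a past under which the next window has level above zone $j$ with probability at most $e^{-c_0d}$. Then, with probability at least
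\[
\exp\big(-d[\widetilde U(y_{j-1})-\widetilde U(x_j)+\eta]\big),
\]
the next $J'$ windows contain $J$ consecutive windows of level below $y_{j-1}$.
\end{lemma}

\section{Lower bounds for the burn-in and learning phases}\label{sec:lower}

We prove part (1) of both theorems by balancing upward and downward crossings. Fix $\widetilde g$, and let
\[
H(y)=\widetilde U(y)-\min_{[0,y]}\widetilde U.
\]
Note that $H(y)\le H(x_i)+\operatorname{up}(x_i,y)$ whenever $x_i\le y$.

\paragraph{Stable windows.}
For $k<K$, the number $\mathcal A_k(z_{k+1})$ is positive if cell $k$ contains a local minimum. The number $\mathcal A_k(z_k)$ is positive if cell $k$ lies in no zone. Let $4c_0$ be a positive lower bound on all these numbers. Take $\eta<c_0$, and choose $L$ for the two lemmas.

Call a window \emph{stable at $i$} if two conditions hold. Its level lies in zone $i$. Given the past at its end, the next level is above zone $i$ with probability at most $e^{-c_0d}$.

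By Lemma \ref{lem:up} and Markov's inequality, given any past, the next window lies in zone $i$ without being stable with probability at most $e^{-2c_0d}$. Among $K+2$ consecutive windows outside all zones, some window in a cell $k$ is followed by one of level at least $z_k$. For each position and each $k$, this has probability at most $e^{-3c_0d}$. Hence the next $K+2$ windows contain no stable window with probability at most $e^{-c_0d}$. By iteration, for any constant $R$ there is $n_0$ such that $n_0$ given consecutive windows contain no stable window with probability at most $e^{-Rd}$. Take $R$ larger than all values of $H$ used below.

Put $J=(\ell+1)n_0$. Precede the learner by $J$ windows in which $a_t=\theta_t=0$. These have level zero. They do not affect the learner's performance, because $\Theta$ is stationary.

An \emph{entrance to $y$} is a window of level at least $y$ whose $J$ predecessors have level below $y$. Among the first $N$ windows, let
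\begin{itemize}
\item $S_i$ be the expected number that are stable at $i$;
\item $N(y)$ be the expected number of level at least $y$;
\item $F(y)$ be the expected number of entrances to $y$.
\end{itemize}

\paragraph{Upward crossings.}
Consider a window of level at least $y>0$. Except with probability $(\ell+1)e^{-Rd}$, its $J$ predecessors include $\ell+1$ stable windows. Two of these are stable at the same $i$. Apply Lemma \ref{lem:up} at the start of the later one, at which time the stability of the earlier one is already determined. Summing over positions gives
\begin{equation}\label{eq:upflux}
N(y)\le J^2\sum_{i=1}^\ell S_i\,e^{-d(\operatorname{up}(x_i,y)-\eta)}+O(Ne^{-Rd}).
\end{equation}
If $y\le y_j$, the same bound holds for $F(y)$ with the sum restricted to $i\le j$.

\paragraph{Downward crossings.}
Call a window that is stable at $j+1$ \emph{successful} if its next $J'$ windows contain $J$ consecutive ones of level below $y_j$. Assign each successful window to the last entrance to $y_j$ at or before it. Two windows assigned to the same entrance are at most $J'$ apart, since otherwise a new entrance would occur between them. Lemma \ref{lem:down} therefore gives
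\begin{equation}\label{eq:downflux}
S_{j+1}\,e^{-d(\widetilde U(y_j)-\widetilde U(x_{j+1})+\eta)}\le(J'+1)F(y_j).
\end{equation}

\paragraph{Conclusion.}
We have $S_i\le N$, $H(x_1)=0$, and
\[
H(x_{j+1})=\big(H(y_j)-\widetilde U(y_j)+\widetilde U(x_{j+1})\big)_+ .
\]
Induction on $j$, using \eqref{eq:upflux} and \eqref{eq:downflux}, yields
\begin{equation}\label{eq:flux}
S_j\le Ne^{-d(H(x_j)-C\eta)},\qquad
F(y)\le Ne^{-d(H(y)-C\eta)}\quad\text{for }x_j<y\le y_j,\ y<1 .
\end{equation}
Here $C$ depends only on $\ell$, and the bounds hold for large $d$ uniformly in $N$.

Fix $0<m'<m$. For large $d$, $m_t\ge m$ implies $\|w_t\|\ge m'$. If $\max_{[0,m']}H$ is positive, it is attained at some $y\in(x_j,y_j]$. The first window to reach $y$ is an entrance. Taking $N=J+T$ in \eqref{eq:flux} gives, for every $T\ge1$,
\[
\P(T_m\le T)\le(J+T)\exp\Big(-d\big[\max_{[0,m']}H-C\eta\big]\Big).
\]
Substituting \eqref{eq:flux} into \eqref{eq:upflux} also gives
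\[
\sum_{t=1}^T\P(m_t\ge m)\le\lceil L/h\rceil N(m')\le(J+T)\exp\Big(-d\big[\min_{[m',1)}H-(C+2)\eta\big]\Big).
\]
As $\widetilde g\to g$ and $m'\uparrow m$, the maximum tends to $B(m)$ and the minimum tends to $I(m)$. Choosing $\widetilde g$ and $m'$ first, and then $\eta$, proves Theorems \ref{thm:burn}(1) and \ref{thm:long}(1).\qed

\section{Discussion}\label{sec:disc}

\paragraph{The learning rate.} With $\eta_t=\lambda\kappa/d$, the calculation in Lemma \ref{lem:drift} gives the free energy \eqref{eq:U} with $g$ multiplied by $2\lambda/(1+\lambda^2)$. The best choice is $\lambda=1$ for every link and every correlation. The iterate should move exactly as fast as the target.

\paragraph{Why both lemmas are needed.} The climbing lemma alone would allow a learner to wait for one lucky crossing and then protect its position forever. The long-run value would then be the largest local minimizer of $U$. The falling lemma excludes this. For the cubic link, it is what moves the threshold from $4/9$ to $\kappa_c$.

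\paragraph{Limitations.} Our SGD differs from that of \cite{RH} in its centering and in using a vanishing fraction of rounds as probes. We assume Gaussian noise and fixed $\kappa$, and we do not determine subexponential factors. The theorems concern the correlation of the estimate. The optimal long-run reward, which must also pay for exploration, remains open.

\appendix
\section{Proofs of main lemmas}

\subsection{Proof of Lemma \ref{lem:drift}}
Drop the index $t$ and consider a round without a probe. Let $Y=\ip{\theta^\star,Z}$ and $\sigma=\sqrt{1-\alpha^2}$. The variable $Y$ is symmetric, with variance $(1-m^2)/(d-1)$ and subgaussian norm $O(d^{-1/2})$. The residual is
\[
\varrho=r-c=\xi+f(\alpha m+\sigma Y)-f(\alpha\widehat m).
\]
The update changes the correlation to $(m+\kappa\varrho Y/d)/\sqrt{1+h\varrho^2}$. Write $\mathsf e$ for any error of size $O(|\widehat m-m|)+o(1)$. By \eqref{eq:tune}, $\sigma f'(\alpha m)=\kappa g(m)+\mathsf e$. Hence
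\[
d\,\E[\varrho Y]=\kappa(1-m^2)g(m)+\mathsf e,\qquad
\E\varrho^2=1+\mathsf e,\qquad
d\,\E[\varrho^2Y^2]=1-m^2+\mathsf e .
\]
Next the target moves. For time $h$, the correlation follows a diffusion with drift $-\frac{d-1}{2d}x$ and variance rate $(1-x^2)/d$. Since probes have probability $o(1)$, the total increment $D=m_{t+1}-m_t$ satisfies
\[
\E[D\mid\mathcal F_t]=h(b(m)+\mathsf e),\qquad
\E[D^2\mid\mathcal F_t]=\frac{2h}d(1-m^2+\mathsf e).
\]
Its conditional subexponential norm is $O(d^{-3/2})$. Expand $V$ to second order. The remainder is at most $Ce^{d\psi(m)}d^2\,\E[|D|^3e^{Cd|D|}]=o(h)e^{d\psi(m)}$, which proves the first claim.

For the second, use Bernstein's inequality for martingales twice. Over $n$ rounds, the correlation moves by more than any given constant with probability $e^{-\Omega(d^{3/2})}$. The differences $d^{1/4}r_s\mathbf1\{s\text{ is a probe}\}-f(m_s)$ satisfy Bernstein's moment condition with variance and scale $O(d^{1/4})$. Their average over $n$ rounds exceeds any given constant in absolute value with probability $e^{-\Omega(d^{5/4})}$. Uniform continuity of $f^{-1}$ completes the proof.\qed

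\subsection{Proof of Lemma \ref{lem:record}}
Each update has $d^{O(1)}$ descriptions, which gives the count.

Consider two consecutive updates, producing $w$ and then $w^+$. Let $Y$ be the change in $\ip{\Theta,u}$ between them. At the second update, $\ip{\Theta,u}=\|w\|+Y+O(d^{-3})$. If $|Y|\le\delta/2$, one of the last two checks in \eqref{eq:check} has failed. The part of the new projection orthogonal to $u$ then has squared norm at least $\delta-\delta^2$. Whether or not $|Y|\le\delta/2$, it follows that
\[
\|w^+\|^2\ge\|w\|^2+\delta/3-3|Y|.
\]
So more than $d^{3/4}$ updates force $\sum_{i\le d^{3/4}}|Y_i|=\Omega(d^{1/12})$.

For any fixed signs, $\sum_i\pm Y_i$ is an integral against $\dd\Theta$ of a predictable vector of norm at most one. Its drift is $O(1)$ and its quadratic variation is $O(1/d)$. The Gaussian maximal inequality and a union bound over signs give probability at most $2^{d^{3/4}}e^{-\Omega(d^{7/6})}$.\qed

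\subsection{Proof of Lemma \ref{lem:up}}

\paragraph{Step 1: linear observations.}
For a fixed short record $\rho$, compute $w_t,u_t,\phi_t$ from $\rho$ and the earlier rewards. Let $\P^\rho$ be the law under which
\[
r_t=f(\ip{w_t,a_t})+\ip{\phi_t,\theta_t^\star}+\xi_t .
\]
Let $\Delta_t=O(\delta)$ be the error in \eqref{eq:lin} for the true shadow. When the true record is $\rho$,
\[
\log\frac{\dd\P}{\dd\P^\rho}=\sum_t\big(\xi_t\Delta_t+\tfrac12\Delta_t^2\big),\qquad\sum_t\Delta_t^2=O(d^{2/3}).
\]
The first sum exceeds $d^{7/8}$ with $\P$-probability $e^{-\Omega(d^{13/12})}$.

By Lemma \ref{lem:record}, it now suffices to fix one record whose norms satisfy the event in the lemma. We must bound the $\P^\rho$-probability that
\begin{equation}\label{eq:consistent}
\ip{\theta_t^\star,u_t}\ge\|w_t\|-\delta\quad\text{in every round}.
\end{equation}

\paragraph{Step 2: Gaussian majorants.}
Let $\nu$ be the joint density of the current target and the rewards so far, on the event that \eqref{eq:consistent} has held so far. The target's density is taken with respect to surface measure. Let $\mathsf n_{\mu,P}$ be the density of $\mathcal N(\mu,(dP)^{-1})$ on $\mathbb R^d$. Call $(p,R)$ \emph{attainable} at a given time if
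\[
\nu\le e^{-dR+o(d)}\,\mathsf q\,\mathsf n_{\mu,P}\ \text{ on the sphere},\qquad
\tr P\le p+o(1),\qquad\|P\|=O(\sqrt d).
\]
Here $\mathsf q$ is a probability density for the rewards, and $\mu,P$ may depend on the rewards. The divergence theorem on the unit ball gives
\[
\int_{\mathbb S^{d-1}}\mathsf n_{\mu,P}\le d+\int_{\mathbb R^d}\|\nabla\mathsf n_{\mu,P}\|\le d+d\sqrt{\tr P}.
\]
Thus attainability bounds the probability of \eqref{eq:consistent} by $e^{-dR+o(d)}$. Three operations preserve this form of bound.

\emph{Observation.} Bayes' rule replaces $P$ by $P+\phi_t\phi_t^\top/d$, and multiplies $\mathsf q$ by a probability density for $r_t$. If $g(\|w_t\|)\le G$, then $\tr P$ increases by at most $G^2h$.

\emph{Diffusion.} Choose a bounded deterministic control $\beta(s)$. Evolve $\mathsf n=\mathsf n_{\mu,P}$ as the density of $\dd X=(\beta-\frac12)X\,\dd s+d^{-1/2}\dd W$. Then $\dot P=(1-2\beta)P-P^2$. For a unit vector $\theta$, put $z=P(\theta-\mu)$ and $x=\ip{\theta,z}$. Direct differentiation gives
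\begin{align*}
\frac{\partial_s\mathsf n}{d\,\mathsf n}&=\tfrac12(\|z\|^2-\tr P)+(\beta-\tfrac12)(x-1),\\
\frac{\mathcal L\mathsf n}{d\,\mathsf n}&=\tfrac12(\|z\|^2-\tr P-x^2+x)+\frac{\theta^\top P\theta-x}{2d}.
\end{align*}
Subtracting and maximizing over $x$,
\begin{equation}\label{eq:super}
\frac{\mathcal L\mathsf n-\partial_s\mathsf n}{\mathsf n}\le\frac d2\beta^2+\frac12\|P\|+O(1).
\end{equation}
By the maximum principle, $R$ decreases by at most $\frac12\int\beta^2$. By Jensen's inequality, as long as $g(\|w_t\|)\le G$, we may let the bound $p$ follow
\begin{equation}\label{eq:riccati}
\dot p=G^2+(1-2\beta)p-p^2 .
\end{equation}
Observations increase $\|P\|$ at rate $O(d)$, so the term $-P^2$ preserves $\|P\|=O(\sqrt d)$.

\emph{Tilt.} Suppose $\|w_t\|\ge z\ge0$. Then \eqref{eq:consistent} gives $\|\theta_t^\star-zu_t\|^2\le1-z^2+2\delta$. For $\lambda\ge0$, we may therefore multiply the majorant by
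\[
\exp\big(\tfrac{d\lambda}2[1-z^2+2\delta-\|\theta-zu_t\|^2]\big).
\]
This replaces $P$ by $P+\lambda I$. Whatever $\mu$ is, it multiplies the Gaussian mass by at most $e^{d\lambda(1-z^2+2\delta)/2}\det(I+\lambda P^{-1})^{-1/2}$. Since $\log(1+\lambda/p)$ is convex and decreasing in $p$, we pass from $(p,R)$ to
\begin{equation}\label{eq:tilt}
\Big(p+\lambda,\ R+\tfrac12\log(1+\lambda/p)-\tfrac\lambda2(1-z^2)\Big).
\end{equation}

Initially the target is a known point $\Theta_0$. Its law is the weak limit, as $M\to\infty$, of the surface densities $\sqrt{2\pi/(Md)}\,\mathsf n_{\Theta_0,MI}$. From this start, $\|P_s\|\le(s+1/M)^{-1}+O(\sqrt d)$. The resulting factor $O(\sqrt M)$ from \eqref{eq:super} cancels the prefactor. We may thus start \eqref{eq:riccati} from $p=\infty$, with $R=0$.

\paragraph{Step 3: an invariant.}
Define
\[
\Psi_G(p)=\frac12\Big(p-1-\log p+\frac{G^2}p\Big),\qquad E_G(p)=\Psi_G(p)-\Psi_G(p_G)\ge0 .
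\]
Note that $\frac{\dd}{\dd G}\Psi_G(p_G)=m_G$. Let $\mathcal I(G,R)$ be the statement that $(p,R-E_G(p))$ is attainable for \emph{every} $p\in[G,p_G]$. Different values of $p$ may use different earlier controls.

(a) \emph{The invariant persists while $g(\|w_t\|)\le G$.} Take $\beta=(G^2+p-p^2)/p$. Then \eqref{eq:riccati} reads $\dot p=-(G^2+p-p^2)$, and $\frac{\dd}{\dd s}E_G(p)=\beta^2/2$. Solved backward from any terminal value in $[G,p_G]$, this equation stays in that interval.

(b) \emph{The invariant $\mathcal I(G_k,-\eta/2)$ holds after the first window.} In its first third, take $\beta=0$. In its last third, use the backward solution from (a). Both solutions come within $e^{-\Omega(L)}$ of $p_{G_k}$. Join them linearly in the middle third. This requires $\beta=e^{-\Omega(L)}$, which costs less than $\eta/2$ for large $L$.

(c) \emph{If $G^+\ge G$, then $\mathcal I(G,R)$ implies $\mathcal I(G^+,R)$.} Indeed, $\partial_GE_G(p)=G/p-m_G\ge0$ for $p\le p_G$. Hence $E_{G^+}(p)\ge E_G(p\wedge p_G)$.

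(d) \emph{If $\|w_t\|\ge z$ and $G^+\ge G$, then $\mathcal I(G,R)$ implies $\mathcal I(G^+,R+\int_G^{G^+}(z-m_{G'})\,\dd G')$.} Given $p^+\in[G^+,p_{G^+}]$, take $p=p^+G/G^+\in[G,p_G]$ and $\lambda=p^+-p$ in \eqref{eq:tilt}. The claim reduces to
\[
\frac{(G^+)^2}{2p^+}-\frac{G^2}{2p}+\frac{\lambda z^2}2
=\frac{G^+-G}2\Big(\frac{G^+}{p^+}+\frac{p^+}{G^+}z^2\Big)\ge(G^+-G)z .
\]
By using (d) while $m_{G'}\le z$ and (c) afterwards, we can replace the integrand in (d) by its positive part.

\paragraph{Step 4: summation.}
Choose $G_{K+1}>\max\{G_K,y/(1-y^2)\}$. For $i=k+1,\dots,K+1$, raise $G$ from $G_{i-1}$ to $G_i$ at the first round after the first window in which $\|w_t\|\ge z_i\wedge y$. Do so before that round's observation. These rounds are fixed by $\rho$, and (a) applies between them. At the end we have $\mathcal I(G_{K+1},R)$ with
\[
R+\frac\eta2=\sum_{i=k+1}^{K+1}\int_{G_{i-1}}^{G_i}\big((z_i\wedge y)-m_G\big)_+\dd G=\mathcal A_k(y).
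\]
The last equality is Fubini's theorem, since $x>m_G$ is equivalent to $x/(1-x^2)>G$. Take $p=p_{G_{K+1}}$.\qed

\subsection{Proof of Lemma \ref{lem:down}}

Write $x=x_j$, which lies in some cell $k$, and $y=y_{j-1}=z_l$. Let $B_\downarrow=\widetilde U(y)-\widetilde U(x)$, and shift time so that the past ends at $s=0$. For arbitrarily small $\eta'>0$, we construct a law $\Q$ for the target and rewards such that
\[
\mathrm{KL}(\Q\|\P)\le d(B_\downarrow+3\eta')
\]
and the desired event has $\Q$-probability at least $1-2\eta'/c_0$. The lemma then follows from \eqref{eq:kl}.

Extend $f$ to $\mathbb R$ with two bounded derivatives. The horizon is a fixed number $J'$ of windows, determined in Step 4. Steps 1 and 2 apply to any fixed horizon.

\paragraph{Step 1: a conditionally Gaussian system.}
We generate rewards from an auxiliary process $X$ with $X_0=\Theta_0$. Let $\mu$ and $\Sigma/d$ be its conditional mean and covariance given the \emph{data} defined below. Put $e=X-\mu$.

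Place mesh points $\Theta(d^{3/2})$ rounds apart, including one at the end of the first window. At each mesh point, store $\bar\mu=\mu$ and choose a function $\varphi\ge0$ using the data. Both $\varphi(\lambda)$ and $\lambda\varphi(\lambda)$ will be uniformly bounded and Lipschitz. Set
\[
\Gamma=\varphi(\Sigma),\qquad\omega=\tr(\Gamma\Sigma),\qquad
\dd X=\big[\Gamma e-(\tfrac12+\omega)X\big]\dd s+d^{-1/2}\dd W .
\]
In each round, the data first receive the number $\ip{X,\bar\mu}$, which we call a \emph{reveal}. They then receive the reward
\begin{equation}\label{eq:Qreward}
r_t=f(\ip{\mu,a_t})+\ip{\widetilde\phi,e}+\xi_t,\qquad
\phi=f'(\ip{\mu,a_t})a_t,\qquad\widetilde\phi=(I+\Gamma\Sigma)^{-1}\phi .
\end{equation}
The learner is run on these rewards. Between rounds, all coefficients are determined by the data, so $X$ stays conditionally Gaussian. Its covariance follows
\begin{equation}\label{eq:Sigma}
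\dot\Sigma=I-(1+2\omega)\Sigma+2\Gamma\Sigma,\qquad
\Sigma\mapsto\Sigma-\frac{\Sigma\widetilde\phi\widetilde\phi^\top\Sigma}{d+\widetilde\phi^\top\Sigma\widetilde\phi}\quad\text{at a reward}.
\end{equation}
In particular, $\tr\Sigma\le1$ and $\|\Sigma\|=O(1)$.

A reveal puts $\bar\mu$ in $\ker\Sigma$. One round later, $\bar\mu$ is still an eigenvector, with eigenvalue $O(h)$. So reveals remove only $O(1/d)$ of normalized trace per mesh interval. Over any time span $\tau$, the variation of $\Sigma$ in normalized trace norm is therefore $O(\tau+1/d)$.

The jumps of $\mu$ are conditionally centered Gaussians whose variances equal the decreases in $\tr\Sigma$. Between jumps, $\dot\mu=-(\frac12+\omega)\mu$. By the Burkholder--Rosenthal inequality, $\mu$ and $e$ move by $O(\sqrt{\tau+1/d})$ over a span $\tau$, in each $L^q$.

Put $\zeta=\|X\|^2-1$. In each $L^q$, the quantities
\begin{equation}\label{eq:conc}
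\ip{e,a_t},\quad\ip{X,\Gamma e}-\omega,\quad\ip{X,e}-\tr\Sigma,\quad\zeta,\quad\|\mu\|^2+\tr\Sigma-1
\quad\text{are }O(d^{-1/2}).
\end{equation}
The first three bounds are Gaussian moment estimates. The fourth follows from
\[
\dd\zeta=\big[-(1+2\omega)\zeta+2(\ip{X,\Gamma e}-\omega)\big]\dd s+2d^{-1/2}\ip{X,\dd W},
\]
and the fifth follows from the fourth by conditioning on the data. The same equation shows that $\zeta$ moves by $O(\sqrt{\tau/d})$ over a span $\tau$.

Define a round's \emph{effective gain} by $\widehat g=\kappa^{-1}\operatorname{dist}(\phi,\ker\Sigma)$, evaluated after the reveal. Since $\bar\mu\in\ker\Sigma$, we have $\widehat g\le g(\|\bar\mu\|)+O(\|\mu-\bar\mu\|)$. Thus, with probability $1-o(1)$, in all rounds,
\begin{equation}\label{eq:budget}
\widehat g\le g\big(\sqrt{1-\tr\Sigma}\big)+o(1).
\end{equation}

For fixed $\epsilon>0$, let $p^\epsilon=\tr(\Sigma+\epsilon I)^{-1}$. A reward increases $p^\epsilon$ by at most $h\widehat g^2+O(d^{-3})$, because $(\Sigma+\epsilon I)^{-1}\Sigma(I+\Gamma\Sigma)^{-1}$ is a contraction that vanishes on $\ker\Sigma$. By \eqref{eq:Sigma} and Jensen's inequality,
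\begin{equation}\label{eq:fisher}
\dot p^\epsilon\le\widehat g^2+(1+2\omega)p^\epsilon-(p^\epsilon)^2,\qquad\tr\Sigma\ge1/p^\epsilon-\epsilon .
\end{equation}
The first inequality is meant in integrated form, with total error $o(1)$. The comparison equation comes down from infinity. Hence, for each $s_0>0$, $\tr\Sigma_s$ is bounded away from zero on $s\ge s_0$.

Finally, define the \emph{cost}
\[
\mathcal K=\frac12\int\big[\tr(\Gamma^2\Sigma)-\omega^2\big]\dd s+\frac1{2d^2}\sum_t(\phi-\widetilde\phi)^\top\Sigma(\phi-\widetilde\phi).
\]
It is nondecreasing, by Cauchy--Schwarz and $\tr\Sigma\le1$. If it ever reaches $B_\downarrow+\eta'$, we set $\varphi=0$ from the next mesh point on. So $\mathcal K\le B_\downarrow+\eta'+o(1)$ always.

\paragraph{Step 2: return to the sphere.}
The fluctuation of $\|X\|$ is as large as the signal in one reward, so normalizing $X$ would cost order $d$ in relative entropy. We instead absorb this fluctuation in the direction $e$, which is nearly orthogonal to the learner's actions.

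For $s\ge s_0$, put $c=\zeta e/(2\tr\Sigma)$. By Step 1, in each $L^q$,
\[
c=O(d^{-1/2}),\qquad\ip{c,a_t}=O(1/d),\qquad\|X-c\|^2=1+O(1/d),
\]
and $c$ moves by $O(d^{-1/2}\sqrt{\tau+1/d})$ over a span $\tau$.

Fix a large constant $\Lambda$. Write $\Pi=I-\Theta\Theta^\top$ and $D=\Theta-X$, and define the target by
\[
\dd\Theta=-\tfrac{d-1}{2d}\Theta\,\dd s+\Pi\big[\Gamma e-\Lambda\mathbf1_{s\ge s_0}(D+c)\big]\dd s+d^{-1/2}\Pi\,\dd W .
\]
It stays on the sphere. Let $\Q$ be the law of this target and the rewards \eqref{eq:Qreward}; we use the same letter for the underlying probability space. Subtracting the two equations gives
\[
\dd D=\big[\mathcal R-\Lambda\mathbf1_{s\ge s_0}\Pi(D+c)\big]\dd s-d^{-1/2}\Theta\ip{\Theta,\dd W},
\]
where
\[
\mathcal R=-(\tfrac12+\omega)D-\big(\ip{\Theta,\Gamma e}-\omega-\tfrac1{2d}\big)\Theta .
\]
The norm $\|\Gamma e\|$ is bounded outside an event of exponentially small probability, and $D$ has bounded moments. So \eqref{eq:conc} gives $\|\mathcal R\|_q\le C_q(\|D\|_q+d^{-1/2})$. Gronwall's inequality yields $\|D\|_q\le C_{q,\Lambda}d^{-1/2}$. In particular, with probability $1-o(1)$, $D=o(1)$ in all rounds.

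Since $X-c=\Theta-(D+c)$, comparing norms gives $\ip{\Theta,D+c}=O_\Lambda(1/d)$ in $L^2$. We can therefore drop $\Pi$ from the equation for $D$, with error $O_\Lambda(1/d)$. Now apply variation of constants with the kernel $e^{-\Lambda(s-s')}$. For large $\Lambda$, this first gives $\sup_s\|D_s\|_2\le C_{s_0}d^{-1/2}$, with a constant independent of $\Lambda$. Together with the increment bound on $c$, it then gives
\begin{equation}\label{eq:track}
\sqrt d\,\|D_s+c_s\|_2\le C_{s_0}\big(e^{-\Lambda(s-s_0)}+\Lambda^{-1/2}\big)+o(1)\qquad(s\ge s_0).
\end{equation}

We bound the relative entropy by Lemma \ref{lem:entropy}. The extra drift contributes
\[
\frac d2\,\E\int\|\Pi\Gamma e\|^2\dd s+o(d)=\frac d2\,\E\int[\tr(\Gamma^2\Sigma)-\omega^2]\,\dd s+o(d).
\]
The mean in \eqref{eq:Qreward} differs from $f(\ip{\Theta,a_t})$ by
\[
\ip{\phi-\widetilde\phi,e}+O\big(\ip{e,a_t}^2+|\ip{D,a_t}|\big).
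\]
By \eqref{eq:track}, the expected squares of the remainders sum to at most $d(Cs_0+C_{s_0}/\Lambda+o(1))$. Choose $s_0$ small and then $\Lambda$ large. We obtain
\begin{equation}\label{eq:cost}
\mathrm{KL}(\Q\|\P)\le d(\E\mathcal K+\eta'),
\end{equation}
both for the whole horizon and for the first window alone. By Lemma \ref{lem:record} and \eqref{eq:kl}, the record is short with $\Q$-probability $1-o(1)$.

\paragraph{Step 3: the first window.}
Take $\varphi=0$ here, so that the cost is zero. By the hypothesis of the lemma, \eqref{eq:cost} and \eqref{eq:kl}, this window has level below $z_{k+1}$ with $\Q$-probability at least $1-\eta'/c_0-o(1)$. Work on this event and on the high-probability events above.

Run the covariance recursion with the same vectors $\phi$, but additionally reveal the shadow direction $u_t$ in each round. This is only a pathwise comparison of matrices. When $\Gamma=0$, all the updates preserve the semidefinite order, so the extra reveals decrease $\Sigma$. Because the record is short, all reveals together remove only $o(1)$ of normalized trace.

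We have $\ip{\mu,a_t}=\ip{w_t,a_t}+o(1)$. So, by \eqref{eq:slack}, the effective gain of the comparison recursion is at most $G_k-\gamma+o(1)$. By \eqref{eq:fisher}, at the end of the window,
\begin{equation}\label{eq:start}
p^\epsilon\le p_{G_k-\gamma/2}<p_{G_k}\quad\text{for each fixed }\epsilon>0 .
\end{equation}
The value of $L$ needed for this does not depend on $\epsilon$.

\paragraph{Step 4: the descent.}
For $0\le A<1$, define
\[
v(\lambda)=\tfrac12\log(1-1/\lambda),\qquad
\chi_G(A)=\min_{0\le m<\sqrt{1-A}}\big[-\tfrac12\log(1-A-m^2)-Gm\big],
\]
with $v=-\infty$ on $[0,1]$. The minimizer solves $m=G(1-A-m^2)$. Consequently $p(A):=2\chi_G'(A)=G/m$ satisfies
\begin{equation}\label{eq:root}
(1-A)p(A)^2-p(A)=G^2,\qquad p(A)\ge p_G,\qquad\chi_G(0)=U_G(m_G).
\end{equation}

We run phases $i=k,k-1,\dots,l$. Let $v_i$ equal $v$ on $[1+\iota_i,\infty)$, continued to the left by its tangent line. Define
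\[
\mathcal V_i(\Sigma)=\max_{A_0\le A\le A_1}\big[\tr v_i(\Sigma/A)+\chi_{G_i}(A)\big].
\]
Here $A_1\in(1-y^2,1)$ is fixed. We choose the small constants $\gamma',\epsilon_1,\iota_l,\dots,\iota_k,A_0$ in this order, each small enough in terms of the earlier ones.

At each mesh point of phase $i$, take a maximizer $A$. End the phase if $\mathcal V_i\ge U_{G_i}(z_i)$ or $A=A_1$. Otherwise, use $\varphi(\lambda)=2v_i'(\lambda/A)/A$ until the next mesh point. Put $\bar z_k=x$, and $\bar z_i=z_{i+1}+\gamma'$ for $i<k$. We show that, at the mesh points of phase $i$,
\begin{equation}\label{eq:cert}
\mathcal V_i\ge U_{G_i}(\bar z_i).
\end{equation}

\emph{Start of phase $k$.} The integral $C_k=\int_0^\infty[-v_k(\lambda)-\frac1{2\lambda}]_+\dd\lambda$ is finite. Averaging over $\log A$ shows that some $A\in[A_0,A_1]$ satisfies
\[
-\frac1A\tr v_k\Big(\frac{\Sigma+\epsilon I}A\Big)\le p^\epsilon\Big(\frac12+\frac{C_k}{\log(A_1/A_0)}\Big).
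\]
By \eqref{eq:root}, $\chi_{G_k}(A)\ge U_{G_k}(x)+Ap_{G_k}/2$. So \eqref{eq:start} gives \eqref{eq:cert}, provided $A_0$ is small and $\epsilon$ is then small enough.

\emph{Consequences of \eqref{eq:cert}.} We have $\tr v_i(\Sigma/A)\ge-C_0$, where $C_0$ is independent of the small constants. Since $v_i\le0$, the fraction of eigenvalues of $\Sigma$ below $A(1+\iota_i)$ is at most
\[
\vartheta_i=2C_0/\log(1/\iota_i).
\]
By Jensen's inequality, $v_i(\tr\Sigma/A)+\chi_{G_i}(A)\ge U_{G_i}(\bar z_i)$. For small $\iota_i$, the argument $\tr\Sigma/A$ must lie where $v_i=v$. Lemma \ref{lem:spec}(1), applied to a point mass, gives $\tr\Sigma\ge1-\bar z_i^2$. Hence $\widehat g\le G_i-\gamma/2$ during the next mesh interval, by \eqref{eq:budget} and \eqref{eq:slack}.

\emph{Progress.} For every $\lambda\ge0$,
\begin{equation}\label{eq:equalizer}
\frac{\lambda^2\varphi(\lambda)}{1+\lambda\varphi(\lambda)}\le A .
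\end{equation}
Equality holds where $v_i=v$, and the left side is increasing on the linear piece. Keep $A$ fixed, and consider the quantity $\tr v_i(\Sigma/A)-\mathcal K$. Between rounds, its derivative is
\[
\tfrac12\big[\tr(\Gamma+\Gamma^2\Sigma)-\omega-\omega^2\big]\ge\tfrac12\big[\omega^2/A-\omega-\omega^2\big],
\]
because \eqref{eq:equalizer} gives $\Gamma+\Gamma^2\Sigma\succeq(\Gamma\Sigma)^2/A$. At a reward, by Lemma \ref{lem:trace} and \eqref{eq:equalizer}, it decreases by
\[
\frac1{2d^2}\phi^\top\Gamma\Sigma^2(I+\Gamma\Sigma)^{-1}\phi+O(d^{-3})\le\tfrac12Ah\widehat g^2+O(d^{-3}).
\]
This bound is the same for every direction the learner may choose.

At the mesh point, optimality of $A<A_1$ gives $\omega\ge Ap(A)$, where $p(A)$ is taken with $G=G_i$. Within the mesh interval, $\omega$ changes by $o(1)$. By \eqref{eq:root}, over a mesh interval of length $\tau$,
\[
\Delta\mathcal V_i\ge\Delta\mathcal K+\frac\tau2\Big(A_0\big[G_i^2-(G_i-\gamma/2)^2\big]-o(1)\Big).
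\]
Therefore \eqref{eq:cert} persists and the phase ends in bounded time. Its cost is at most $U_{G_i}(z_i)-U_{G_i}(\bar z_i)+o(1)$. These costs sum to $B_\downarrow+O(\gamma')+o(1)$, so the cap on $\mathcal K$ is not reached.

\emph{End of phase $i$.} Move the eigenvalues below $A(1+\iota_i)$ to $+\infty$, and let $\nu$ be the resulting spectral distribution. Then
\begin{equation}\label{eq:end}
\int v(\lambda/A')\,\nu(\dd\lambda)+\chi_{G_i}(A')\ge U_{G_i}(z_i)
\end{equation}
for some $A'\in[A_0,A_1]$. Under the first stopping rule, take $A'=A$. Under the second, $\nu$ is supported above $A_1>1-z_i^2$, and $A'=1-z_i^2-z_i/G_i$ works.

If $i>l$, then $z_i<m_{G_{i-1}}$. Lemma \ref{lem:spec}(2) and $v\le v_{i-1}\le0$ give
\[
\mathcal V_{i-1}\ge U_{G_{i-1}}(z_i)-\vartheta_i|v_{i-1}(0)|\ge U_{G_{i-1}}(z_i+\gamma')
\]
for small $\iota_i$, because $U_{G_{i-1}}$ is strictly decreasing near $z_i$. This is \eqref{eq:cert} for the next phase.

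\emph{After phase $l$.} Set $\varphi=0$. By \eqref{eq:end} and Lemma \ref{lem:spec}(1),
\[
p^{\epsilon_1}\le\frac1{1-y^2}+\frac{\vartheta_l}{\epsilon_1}\le\frac1{1-y^2}+\epsilon_1 .
\]
While $p^{\epsilon_1}\le1/(1-y^2)+2\epsilon_1$, we have $\tr\Sigma\ge1-y^2-3\epsilon_1$, and hence $\widehat g\le G_{l-1}-\gamma/2$. Also $m_{G_{l-1}}<y$, since $y$ is a local maximum of $\widetilde U$. By \eqref{eq:fisher}, $p^{\epsilon_1}$ drops below $p_{G_{l-1}}$ in bounded time and stays there. From then on,
\[
\|\mu\|^2\le m_{G_{l-1}}^2+\epsilon_1+o(1),
\]
which is below $y^2$ by a constant. Choose $J'$ so that at least $J$ complete windows remain at that time.

\paragraph{Step 5: the shadow falls too.}
For each fixed record, $u_t$ is a function of the data. So $\ip{e,u_t}$ is conditionally centered Gaussian with variance $O(1/d)$. A union bound over rounds and the $e^{o(d)}$ short records shows that the true shadow satisfies $\ip{e,u_t}=o(1)$ throughout, with probability $1-o(1)$. Then \eqref{eq:check} gives
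\[
\|w_t\|\le\ip{\theta_t^\star,u_t}+\delta\le\|\mu\|+o(1)<y
\]
in the last $J$ windows. The total failure probability under $\Q$ is at most $\eta'/c_0+o(1)$, and \eqref{eq:cost} gives the required entropy bound.\qed

\section{Auxiliary results}

The first two lemmas are standard.

\begin{lemma}[Entropy of adapted shifts]\label{lem:entropy}
Let $W$ be a Brownian motion, and let $\xi_t$ be independent standard Gaussians revealed at fixed times. Let $\beta_s$ and $\upsilon_t$ be predictable. The law of $(W+\int\beta,(\xi_t+\upsilon_t)_t)$ has relative entropy at most $\frac12\E[\int\|\beta_s\|^2\dd s+\sum_t\upsilon_t^2]$ with respect to the law of $(W,(\xi_t)_t)$. The same bound holds for their images under a common measurable map.
\end{lemma}

This follows from Girsanov's theorem and data processing; see \cite{Lehec}. Data processing also gives, for every event $\mathcal E$,
\begin{equation}\label{eq:kl}
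\Q(\mathcal E)\log\frac1{\P(\mathcal E)}\le\mathrm{KL}(\Q\|\P)+\log2 .
\end{equation}

\begin{lemma}[Trace functions]\label{lem:trace}
Let $S,E$ be symmetric matrices. If $F$ is Lipschitz, then $|\operatorname{tr}F(S+E)-\operatorname{tr}F(S)|\le\operatorname{Lip}(F)\operatorname{tr}|E|$. If $F'$ is Lipschitz, then
\[
\big|\operatorname{tr}F(S+E)-\operatorname{tr}F(S)-\operatorname{tr}(F'(S)E)\big|\le\tfrac12\operatorname{Lip}(F')\operatorname{tr}E^2 .
\]
\end{lemma}

\begin{lemma}[Comparison of spectral potentials]\label{lem:spec}
Let $A\in(0,1)$ and $z\in(0,1)$. Let $\nu$ be a probability measure on $[0,\infty]$ with
\[
\int v(\lambda/A)\,\nu(\dd\lambda)+\chi_G(A)\ge U_G(z).
\]
\begin{enumerate}
\item We have $\int\lambda^{-1}\nu(\dd\lambda)\le1/(1-z^2)$.
\item Let $G'\le G$ and $z<m_{G'}$, and put $A'=1-z^2-z/G'>0$. Then the hypothesis also holds with $(G,A)$ replaced by $(G',A\wedge A')$.
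\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_0=1-z^2$, and define $M\in(A,\infty]$ by $v(M/A)=\int v(\lambda/A)\,\nu(\dd\lambda)$. Then $M\ge\lambda_0$. This is immediate if $A\ge\lambda_0$. Otherwise it follows from $\chi_G(A)\le U_G(z)-v(\lambda_0/A)$, which is the definition of $\chi_G$ evaluated at $m=z$.

For $0<A''\le A$, both
\[
-\frac1\lambda=\frac{e^{2v(\lambda/A)}-1}A
\qquad\text{and}\qquad
v(\lambda/A'')=\frac12\log\Big(1-\frac{A''}A+\frac{A''}Ae^{2v(\lambda/A)}\Big)
\]
are convex increasing functions of $v(\lambda/A)$. Jensen's inequality proves (1). It also proves (2) when $A\ge A'$, because $v(\lambda_0/A')+\chi_{G'}(A')=U_{G'}(z)$.

If $A<A'$, the minimizer $m$ in the definition of $\chi_{G'}(A)$ is at least $z$. Using it as a candidate in $\chi_G(A)$ gives $\chi_{G'}(A)\ge\chi_G(A)+(G-G')z$. Since $U_{G'}(z)=U_G(z)+(G-G')z$, this proves the remaining case.
\end{proof}

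\begin{thebibliography}{BAHSWZ22}
\bibitem[AB02]{AB} D.~V. Arnold and H.-G. Beyer. Random dynamics optimum tracking with evolution strategies. \emph{Parallel Problem Solving from Nature VII}, 2002.
\bibitem[BEH+22]{FP} A.~S. Bandeira, A.~El Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein, and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem[BKM+19]{Barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem[BGJ20]{BGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Algorithmic thresholds for tensor PCA. \emph{Annals of Probability}, 2020.
\bibitem[BS92]{BS} M.~Biehl and H.~Schwarze. On-line learning of a time-dependent rule. \emph{Europhysics Letters}, 1992.
\bibitem[FW12]{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
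\bibitem[HR10]{HR} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem[HHK+21]{Huang} B.~Huang, K.~Huang, S.~Kakade, J.~D. Lee, Q.~Lei, R.~Wang, and J.~Yang. Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}, 2021.
\bibitem[KVV10]{KVV} V.~Kanade, L.~G. Valiant, and J.~Wortman Vaughan. Evolution with drifting targets. \emph{COLT}, 2010.
\bibitem[LH21]{LH} T.~Lattimore and B.~Hao. Bandit phase retrieval. \emph{NeurIPS}, 2021.
\bibitem[Leh13]{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 2013.
\bibitem[MN26]{MN} E.~McCulloch and A.~Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.
\bibitem[RH26]{RH} N.~Rajaraman and Y.~Han. Interactive learning of single-index models via stochastic gradient descent. arXiv:2602.17876, 2026.
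\bibitem[RHJR24]{RHJR} N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Annals of Statistics}, 2024.
\bibitem[SU08]{SU} A.~Slivkins and E.~Upfal. Adapting to a changing environment: the Brownian restless bandits. \emph{COLT}, 2008.
\bibitem[VKC98]{VK} R.~Vicente, O.~Kinouchi, and N.~Caticha. Statistical mechanics of online learning of drifting concepts: a variational approach. \emph{Machine Learning}, 1998.
\bibitem[Whi81]{Whittle} P.~Whittle. Risk-sensitive linear/quadratic/Gaussian control. \emph{Advances in Applied Probability}, 1981.
\end{thebibliography}

\end{document}
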